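# Exact learning rates of tuning-free, Markov-ensemble SVM for every number of sampling stages

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Yang, Zou and Xu studied an ensemble of support vector machines (SVMs) trained on $T$ successive Markov subsamples of size $N$. Their rate, whose proof needs noise-free labels, is at best $N^{-s}$ for all $T$, where $s\le1$ is the approximation exponent. This paper determines the optimal exponent $\gamma_T$ for every fixed $T$. Without a capacity assumption, its first values are $s$, $s$, $2s/(2-s)$ and $\min\{s+s^2,\,3s/(3-2s)\}$. It tends to $s/(1-s)$ if $s<1$, and it equals $\lceil T/2\rceil$ if $s=1$. A tuning-free tree of ordinary SVMs attains the rate $N^{-\gamma_T}$ up to logarithmic factors. A matching lower bound holds for all sampling and combination rules that see the unselected inputs only through the base models. Both results extend to polynomial covering numbers.

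**Keywords:** SVM; Markov sampling; ensemble learning; generalization bounds; optimal rates

**Mathematics Subject Classification:** 62H30, 68Q32

## 1. Introduction

The learning rate of a single support vector machine (SVM) has been studied in detail. Zhang [2] bounded the excess misclassification rate by the excess hinge risk. Chen et al. [3] derived rates from regularization errors and covering numbers, and Steinwart and Scovel [4] obtained fast rates under noise conditions. Hanneke and Kontorovich [5] recently proved sharp margin bounds in the separable case. For dependent observations, Steinwart and Christmann [6] and Hang et al. [7] established oracle inequalities, and Xu et al. [8] analyzed Markov sampling. Shihab et al. [9] studied majority votes under Markov dependence.

When the training set is large, one may train on a few small subsamples instead. Jiang et al. [1] proposed such a method, called SNHT. It draws $T$ Markov subsamples, each guided by the previous model, and combines the resulting SVMs. If the regularization error is $O(\lambda^s)$ and each subsample has size at least $N$, their main result [1, Theorem 4.2] is

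$$L(\operatorname{sgn}f)-L^*\le CN^{-(1-(1-s)\beta)},\qquad 1<\beta<\frac1{1-s}.\tag{1.1}$$

Their argument applies to noise-free labels, and (1.1) can fail with noise (see Section 5.2).

Adaptive resampling also has a long history in boosting. Schapire [10] reduced a base error $\delta$ to $O(\delta^2)$ with three classifiers. Freund [11] obtained $O(\delta^{\lceil T/2\rceil})$ with $T$ classifiers, and Servedio [12] used bounded weights to tolerate outliers. Da Cunha et al. [13] studied how many rounds a black-box weak learner requires. Balcázar et al. [14] trained SVMs by repeated subsampling.

These results leave three questions open. First, the exponent in (1.1) is at most $s$ and does not depend on $T$, so it shows no benefit from resampling. Second, black-box boosting bounds do not account for the growth of the norm that a base model needs as the target error falls. Third, to the best of our knowledge, the best rate obtainable from $T$ sampling stages is unknown. The contributions of this paper are as follows.

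- We give a tuning-free ensemble with error $N^{-\gamma_T}+(\tau/n)^\sigma$, up to logarithmic factors, for noise-free or nearly noise-free labels. Here $n$ is the size of the full training set, $\tau$ is its mixing time, and $\sigma\ge s$ is the optimal exponent for one stage. We have $\gamma_T>\sigma$ for all $T\ge3$.
- We prove that both exponents are optimal for every fixed $T$, in a class of methods that contains SNHT and boosting by resampling.
- For $\sigma<1$, we show that exponents near the limit $\sigma/(1-\sigma)$ need about half as many stages as the majority-vote calculation suggests.

Section 2 fixes the notation, and Section 3 presents the algorithm. Section 4 states the bounds, Section 5 discusses them, and Section 6 concludes. The proofs are in Appendices A and B.

## 2. Preliminaries

This section describes the base learner, the data and the class of methods.

### 2.1. SVM algorithm

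Let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$, with $\mathcal X$ compact. Let $K$ be a Mercer kernel with $K(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. Thus $\|h\|_\infty\le\|h\|_K$.

Write $L(f)=\mathrm P\{f(x)\ne y\}$, and let $L^*$ be the Bayes risk. The labels are *noise-free* if $L^*=0$. The hinge loss is $\ell(h,z)=(1-yh(x))_+$. Its risk $\mathcal R(h)=\mathbb E\,\ell(h,z)$ has minimum $2L^*$ over measurable functions, and by [2],

$$L(\operatorname{sgn}h)-L^*\le\mathcal R(h)-2L^*.\tag{2.1}$$

For a sample $S$ and $W,\lambda>0$, the base model is

$$h_{S,W,\lambda}=\arg\min_{h\in\mathcal H_K}\Big\{\frac1W\sum_{z\in S}\ell(h,z)+\lambda\|h\|_K^2\Big\}.\tag{2.2}$$

This is the ordinary SVM with parameter $\lambda W/|S|$. It lies in the span of $\{K_x:(x,y)\in S\}$.

### 2.2. U.e.M.c.

The training set $\mathbf z=(z_i)_{i=1}^n$ is a uniformly ergodic Markov chain (u.e.M.c.) with stationary distribution $\rho$ and any initial distribution.

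**Definition 2.1.** *The chain has mixing time at most $\tau\ge1$ if $\|\mathrm P^k(\cdot\mid z)-\rho\|_{TV}\le2^{1-k/\tau}$ for all $z$ and all $k\ge1$.*

Every u.e.M.c. has a finite $\tau$. For independent, identically distributed (i.i.d.) data one may take $\tau=1$.

### 2.3. Resampling schemes

**Definition 2.2.** *A $(T,N)$-scheme selects at most $N$ examples of $\mathbf z$ at each of $T$ stages. Let $V_t$ be the span of the functions $K_x$ for the examples selected up to stage $t$, with $V_0=\{0\}$. Let $\Pi_t$ be the orthogonal projection onto $V_t$.*

*The selection at stage $t$ may depend on independent random numbers, all labels, the examples selected at earlier stages, and the projections $\Pi_{t-1}K_{x_i}$, $1\le i\le n$. From the corresponding information after stage $T$, the scheme chooses a classifier of the form $f(x)=\varphi(\Pi_TK_x)$.*

Knowing $\Pi_tK_x$ is the same as knowing $h(x)$ for all $h\in V_t$. A scheme may therefore train any number of kernel models, evaluate them on the whole training set, and combine them in any way. Metropolis sampling based on labels and earlier predictions is allowed. SNHT is of this form, with its preliminary discriminant counted as one stage. As in (1.1), $N$ counts accepted examples only.

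## 3. Algorithm and computational complexity

This section defines the ensemble and bounds its cost.

### 3.1. Staged SVM tree

For a confidence parameter $\eta\in(0,1)$, put

$$\Lambda=\lceil\log_2(8Tn/\eta)\rceil,\qquad M=\lfloor N/(16\Lambda^{T+1})\rfloor,\qquad b=\lceil\tau\Lambda\rceil .$$

For the algorithm and its upper bounds we assume

$$16\Lambda^{T+3}\le N\le n,\qquad n\ge8T\tau\Lambda^2.\tag{3.1}$$

Keep the examples $z_{1+b},z_{1+2b},\dots$, and cut them into $T(\Lambda+2)+1$ blocks of the largest possible common length $m$. Then $m\ge1$ and $m\ge n/(16T\tau\Lambda^2)$. Each stage receives one counting block, $\Lambda$ training blocks and one checking block. One block is left for the end.

---

**Algorithm 1** Staged SVM tree

**Input:** $\mathbf z,T,N,\tau,\eta$. **Output:** a classifier $f_{\mathbf z}$.

Begin with the single cell $\mathcal X$. At each stage $t=1,\dots,T$, treat every current cell $Q$ as follows.

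1. **Count.** Let $n_y$ be the number of examples in the counting block with input in $Q$ and label $y$. Put $\hat a_y=\min\{1,2(n_y+\Lambda)/m\}$. Let $U_y$ be the largest power of two not exceeding $\min\{m,M/\hat a_y\}$. Choose a label $y^*$ with $U_{y^*}\ge U_{-y^*}$, and put $U=U_{-y^*}$.

2. **Sample.** For each $W\in\{U,2U,4U,\dots,U_{y^*}\}$, scan each training block. Accept $(x,y)$ with probability
$$\pi_W(x,y)=\frac{\mathbf 1\{x\in Q\}}m\big(W\,\mathbf 1\{y=y^*\}+U\,\mathbf 1\{y=-y^*\}\big).$$
Stop a scan once it has accepted $16M$ examples.

3. **Train.** For each $W$, compute (2.2) for each of its $\Lambda$ samples and each $\lambda\in\{2^{-j}:0\le j<\Lambda^2\}$. Among the signs of these models, let $g_W$ have the least $\pi_W$-weighted error on the checking block.

4. **Split.** Let $Q_W$ be the set of $x\in Q$ for which $W$ is the smallest index with $g_W(x)=y^*$. Let $Q_\infty$ be the rest of $Q$. Replace $Q$ by these children.

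After stage $T$, give each cell its majority label in the last block.

---

**Remark 3.1.** *(1) The accepted examples of a scan follow a Markov chain with invariant distribution proportional to $\pi_W\rho$. As in SNHT, this distribution depends on the labels and on earlier models. Algorithm 1 differs from SNHT in its acceptance rule, in fitting several SVMs per stage, and in combining them through a tree. It needs no regularization parameter and none of the exponents defined below.*

*(2) Growing a tree or a branching program from class-balanced samples goes back to Kearns and Mansour [15] and to Long and Servedio [16]. Clémençon and Vayatis [17] overlaid classifiers with different class costs for ranking. In step 4, such a family lets each child be controlled by an SVM whose norm suits the size of that child.*

### 3.2. Computational complexity

A cell has at most $\log_2n+2\le\Lambda$ children, so there are at most $\Lambda^t$ cells after stage $t$. A stage makes at most $\Lambda^{T+1}$ scans and accepts at most $16M\Lambda^{T+1}\le N$ examples. Hence Algorithm 1 is a $(T,N)$-scheme. Each stage solves at most $\Lambda^{T+3}$ SVM problems with at most $N$ examples each. The remaining work is evaluation and counting.

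## 4. Estimation of generalization ability

We use the approximation and capacity conditions of [1]. Put

$$\mathcal D(\lambda)=\min_{h\in\mathcal H_K}\{\mathcal R(h)-2L^*+\lambda\|h\|_K^2\},$$

and let $h_\lambda$ be the minimizer. For noise-free labels this is exactly the regularization error of [1].

**Definition 4.1.** *The approximation exponent is $s\in(0,1]$ if $\mathcal D(\lambda)\le C_s\lambda^s$ for all $\lambda>0$.*

**Definition 4.2.** *The capacity exponent is $r\in(0,2)$ if the covering numbers of the unit ball $\mathcal B_1$ of $\mathcal H_K$ in $\|\cdot\|_\infty$ satisfy $\ln\mathcal N(\mathcal B_1,\epsilon)\le C_r\epsilon^{-r}$ for all $\epsilon>0$. The value $r=2$ means that no capacity condition is imposed.*

Set

$$q=\frac{r(1-s)}{2s},\qquad\sigma=\frac1{1+q}=\frac{2s}{2s+r(1-s)}.$$

Then $s\le\sigma\le1$, and $\sigma=s$ when $r=2$. The letters $C,c$ denote positive constants that depend only on $T,s,r,C_s,C_r$ and may change from line to line.

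### 4.1. Main tools

The exponent is the value of a finite optimization problem. In it, $N^{-A_t^y}$ represents the mass of class $y$ in a region where the two classes are still mixed after stage $t$.

**Definition 4.3.** *Let $(A_t^+)_{t=0}^T$ and $(A_t^-)_{t=0}^T$ be nonnegative, nondecreasing sequences, and put $v_t=\max\{A_t^+,A_t^-\}$. They form an admissible path if, for each $1\le t\le T$, some label $y_t$ satisfies*

$$A_t^{y_t}-A_{t-1}^{y_t}\ge1-qv_t.\tag{4.1}$$

*The exponent $\gamma_T$ is the least value of $v_T$ over all admissible paths.*

The minimum exists by compactness, and it is nondecreasing in $T$. For real $j\ge0$, write $B(j)=j/(1+qj)$.

**Proposition 4.1.** *We have $B(\lceil T/2\rceil)\le\gamma_T\le B(T)$, and*

$$\gamma_1=\gamma_2=\sigma,\qquad\gamma_3=\frac{2\sigma}{2-\sigma},\qquad\gamma_4=\min\Big\{\sigma+\sigma^2,\frac{3\sigma}{3-2\sigma}\Big\}.$$

*If $\sigma=1$, then $\gamma_T=\lceil T/2\rceil$. If $\sigma<1$, then $\gamma_T=B(j)$ for a real number $j$ with*

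$$T\le j+\log_{1+q}(1+qj)\le T+1.\tag{4.2}$$

*In particular, $\gamma_T\to\sigma/(1-\sigma)$ as $T\to\infty$.*

We use the following form of Chernoff's inequality. It follows from Markov's inequality and the bounds $\mathbb Ee^{\Sigma}\le e^{2\mathbb E\Sigma}$ and $\mathbb Ee^{-\Sigma}\le e^{-\mathbb E\Sigma/2}$.

**Lemma 4.1.** *Let $\Sigma$ be a sum of independent variables with values in $[0,1]$, and let $u>0$. Each of the inequalities $\Sigma\le2\mathbb E\Sigma+u$ and $\mathbb E\Sigma\le2\Sigma+2u$ holds with confidence $1-e^{-u}$.*

The next proposition concerns one base model. It adapts the leave-one-out argument of Zhang [18] and the margin covering argument of Bartlett [19]. Put

$$\varepsilon_W=\max\{W^{-\sigma},L^*\},\qquad\mathcal E_\pi(g)=m\,\mathbb E\big[\pi(x,y)\mathbf 1\{g(x)\ne y\}\big].$$

**Proposition 4.2.** *Let $1\le W\le m$ and $0\le\pi\le W/m$. Form $S$ from $m$ i.i.d. examples by accepting each example $z$ independently with probability $\pi(z)$. If $\varepsilon_W^{1/s}\le\lambda\le2\varepsilon_W^{1/s}$, then with confidence $3/4$,*

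$$\mathcal E_\pi(\operatorname{sgn}h_{S,W,\lambda})\le CW\varepsilon_W.$$

The last tool describes the progress made by one split. For a cell $Q$, put $a_y(Q)=\rho(Q\times\{y\})$ and $\mu(Q)=\min_ya_y(Q)$.

**Proposition 4.3.** *Suppose that the examples in the blocks are i.i.d. and that $\Lambda\ge1/s$. There is $\Gamma=C\Lambda^c$ such that the following statements hold with confidence $1-\eta/8$.*

*(i) If $Q'$ is a child of $Q$ and $\mu(Q')>\Gamma L^*$, then some label $y$ satisfies*

$$a_y(Q')\,\mu(Q')^q\le\Gamma\max\{a_y(Q)/N,\ \tau/n\}.\tag{4.3}$$

*(ii) Each final cell $Q$ contributes at most $4\mu(Q)+4\Lambda/m$ to $L(f_{\mathbf z})$.*

These propositions are proved in Appendix A.

### 4.2. Main results

**Theorem 4.1.** *Let $\mathbf z$ be a u.e.M.c. with mixing time at most $\tau$. Assume (3.1) and the conditions of Definitions 4.1 and 4.2. With confidence $1-\eta$, Algorithm 1 satisfies both*

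$$L(f_{\mathbf z})\le C\Lambda^c\big\{N^{-\gamma_T}+(\tau/n)^\sigma+L^*\big\}\tag{4.4}$$

*and*

$$L(f_{\mathbf z})-L^*\le C\Lambda^c\,(1/N+\tau/n)^{s/(1+s)}.\tag{4.5}$$

The new bound is (4.4). Inequality (4.5) shows that the same classifier keeps the classical capacity-free rate under arbitrary noise. The second theorem shows that the exponents in (4.4) are optimal and that a restriction on the noise is needed.

**Theorem 4.2.** *Fix $T\ge1$, $s\in(0,1]$ and $r\in(0,2]$. There are constants $C_s,C_r$, depending only on $T,s,r$, for which the following holds whenever $1\le N\le n$. In both statements, the kernel is linear, $\mathcal X$ is a finite subset of a Euclidean unit ball, the data are i.i.d., and Definitions 4.1 and 4.2 are satisfied.*

*(i) There is a noise-free distribution on which every $(T,N)$-scheme has, with probability at least $1/3$,*

$$L(f)\ge\frac{\max\{N^{-\gamma_T},\,n^{-\sigma}\}}{4T+8}.$$

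*(ii) For each $\nu\in(0,1/4]$, there is a distribution with $L^*\le\nu$ on which every $(T,N)$-scheme has $L(f)-L^*\ge\frac18(\nu/N)^\sigma$ with probability at least $1/3$.*

Both theorems are proved in Appendix B.

**Remark 4.1.** *(1) Let $L^*=0$ and $n\asymp\tau N^{\gamma_T/\sigma}$, subject to (3.1). Any further data may be ignored. Then the rate is $N^{-\gamma_T}$ up to logarithmic factors. This exponent is strictly larger than the one in (1.1), except when $s=1$ and $T\le2$, where both equal $1$. The assumption in [1] that the base SVMs lie in a fixed ball is not needed.*

*(2) For a linear kernel in a fixed dimension, or a Gaussian kernel of fixed width, every $r>0$ is allowed. The exponent is then arbitrarily close to $\lceil T/2\rceil$ for every $s$. With the value $T=7$ used in [1], the rate is nearly $N^{-4}$.*

*(3) Suppose that all base models have norm about $R$, and hence error about $R^r/N$. Balancing Freund's bound $(R^r/N)^{\lceil T/2\rceil}$ against the approximation error $R^{-2s/(1-s)}$ leads to the exponent $B(\lceil T/2\rceil)$. The upper bounds for $T\le3$ and for $\sigma=1$ are thus in line with classical boosting. For $\sigma<1$, this calculation is already suboptimal at $T=4$, and (4.2) gives $\gamma_T=B(T-O(\ln T))$.*

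*(4) Cesa-Bianchi et al. [20] proved lower bounds under limited access to the kernel matrix. Theorem 4.2 is in the same spirit, but it also limits the number of adaptive stages.*

## 5. Discussions and explanations

This section considers the number of stages, label noise and distributed data.

### 5.1. Choices of $T$

Table 1 lists some values from Proposition 4.1. A second stage never improves the worst-case exponent, while a third always does.

**Table 1.** The optimal exponent $\gamma_T$.

| $\sigma$ | $T=1,2$ | $T=3$ | $T=4$ | $T\to\infty$ |
|---|---|---|---|---|
| $1/2$ | $1/2$ | $2/3$ | $3/4$ | $1$ |
| $3/4$ | $3/4$ | $6/5$ | $21/16$ | $3$ |
| $1$ | $1$ | $2$ | $2$ | $\infty$ |

### 5.2. Effect of label noise

The proof of (1.1) treats $\ell(h,z)-\ell(f_\rho,z)$ as nonnegative, where $f_\rho(x)=\mathbb E[y\mid x]$. This is justified for noise-free labels, but the conclusion can fail otherwise. Take $\mathcal X=\{1\}$, the linear kernel, $T=1$, and $N$ i.i.d. labels with mean $N^{-1/2}$. The conditions of [1] hold with $s=1$, so (1.1) would give $O(1/N)$. However, the sum of the labels is negative with probability bounded away from zero. The SVM then has the wrong sign and excess risk $N^{-1/2}$.

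By (4.4), the rate $N^{-\gamma_T}$ persists when $L^*=O(N^{-\gamma_T})$. By Theorem 4.2(ii), no scheme keeps this rate for Bayes risks of larger order than $N^{-\gamma_T+(1-q\gamma_T)}$. For $\sigma<1$, the gap $1-q\gamma_T$ between these exponents is $O(1/T)$. At a constant noise level, no fixed number of stages gives an exponent above $\sigma$.

### 5.3. Applications to distributed learning

Suppose that $\mathbf z$ is stored on several machines. Counting, acceptance and checking can be done locally. Apart from the broadcast models, only counts, weighted error totals and at most $N$ examples per stage are exchanged. For noise-free labels, $T$ transfers of about $(n/\tau)^{\sigma/\gamma_T}$ examples give the full-data rate $(\tau/n)^\sigma$, up to logarithmic factors. For i.i.d. data, Theorem 4.2 shows that no smaller power of $n$ suffices for a $(T,N)$-scheme.

## 6. Conclusions

For noise-free labels and every fixed $T$, the optimal error of resampling schemes on i.i.d. data is $N^{-\gamma_T}+n^{-\sigma}$, up to logarithmic factors. A tuning-free tree of ordinary SVMs attains it, and the upper bound extends to u.e.M.c. data with $n/\tau$ in place of $n$. The power of the logarithm grows with $T$ and has not been optimized, and no experiments are reported. The exact rate at intermediate noise levels, and the best rate for linear combinations of base models, are not determined here.

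## Appendix A. Proofs of propositions

**Proof of Proposition 4.1.** If one label is used $j$ times in (4.1), then $v_T\ge j(1-qv_T)$, that is, $v_T\ge B(j)$. Hence $\gamma_T\ge B(\lceil T/2\rceil)$.

Put $G(0)=0$ and $G(i)=\sigma+\dots+\sigma^i$, so that $G(i)-G(i-1)=\sigma^i=1-qG(i)$. For integers $i,j\ge0$, let $\gamma=\max\{G(i),B(j)\}$. Let $A^+$ run through $G(0),\dots,G(i-1),\gamma$ while $A^-=0$. Then increase $A^-$ by $1-q\gamma>0$ a total of $j$ times, which keeps $A^-\le\gamma$. This path is admissible, so

$$\gamma_T\le\max\{G(i),B(j)\}\quad\text{whenever }i+j\ge T.\tag{A.1}$$

These two bounds give $\gamma_T\le B(T)$, the values for $T\le3$, and the case $\sigma=1$.

For $T=4$, the upper bound follows from (A.1) with $(i,j)=(2,2)$ and $(1,3)$, since $B(2)\le G(2)$. Conversely, if one label is used at least three times, then $v_4\ge B(3)$. Otherwise both labels are used after step 1. Since $v_1\ge\sigma$, this gives $v_4\ge\sigma+1-qv_4$, or $v_4\ge\sigma+\sigma^2$.

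Now let $q>0$ and write $\gamma_T=B(j)$. On an optimal path, put $d_t=1-qv_t$ and $u_t=\min\{A_t^+,A_t^-\}$. Then $1\ge d_t\ge d_T=1/(1+qj)$. By (4.1), $(v_t-v_{t-1})+(u_t-u_{t-1})\ge d_t$, and hence

$$1\le\frac{d_{t-1}/d_t-1}q+\frac{u_t-u_{t-1}}{d_T}.$$

Concavity gives $\log_{1+q}(1+a)\ge\min\{1,a/q\}$ for $a\ge0$. Therefore

$$1\le\log_{1+q}\frac{d_{t-1}}{d_t}+\frac{u_t-u_{t-1}}{d_T}.$$

Summing over $t$ and using $u_T/d_T\le\gamma_T/d_T=j$ proves the left inequality in (4.2).

For the right inequality, let $j^*$ solve $j^*+\log_{1+q}(1+qj^*)=T+1$, and put $i=\lfloor\log_{1+q}(1+qj^*)\rfloor$. Then $G(i)\le B(j^*)$ and $i+\lfloor j^*\rfloor\ge T$. By (A.1), $\gamma_T\le B(j^*)$, so $j\le j^*$. ∎

**Proof of Proposition 4.2.** Write $\varepsilon=\varepsilon_W$ and $h=h_{S,W,\lambda}$. Let $\xi_i$ be the indicator that $z_i$ is accepted. The pairs $(z_i,\xi_i)$ are i.i.d., and

$$\mathcal R(h_\lambda)+\lambda\|h_\lambda\|_K^2=2L^*+\mathcal D(\lambda)\le C\varepsilon,\qquad1\le\varepsilon^{-q}\le W\varepsilon.\tag{A.2}$$

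*Case $r=2$.* Here $\lambda W\ge1$. Let $\tilde h$ solve (2.2) with $m+1$ pairs, and let $h^{-i}$ be the solution without pair $i$. The two objectives are $2\lambda$-strongly convex and differ by a $(1/W)$-Lipschitz function. Thus

$$\|\tilde h-h^{-i}\|_K\le\frac1{2\lambda W}.\tag{A.3}$$

It follows that $\xi_i\mathbf 1\{y_ih^{-i}(x_i)\le0\}\le2\xi_i\ell(\tilde h,z_i)$. Sum over $i$, take expectations, and compare $\tilde h$ with $h_\lambda$. This gives

$$\mathbb E\,\mathcal E_\pi(\operatorname{sgn}h)\le2W\big(\mathcal R(h_\lambda)+\lambda\|h_\lambda\|_K^2\big)\le CW\varepsilon .$$

Markov's inequality completes this case.

*Case $r<2$.* With confidence $7/8$, we have $W^{-1}\sum_i\xi_i\ell(h_\lambda,z_i)\le8\mathcal R(h_\lambda)$. On this event, (2.2) and (A.2) give

$$\sum_i\xi_i\ell(h,z_i)\le CW\varepsilon,\qquad\|h\|_K^2\le R^2:=C\varepsilon^{1-1/s}.$$

Take a $1/4$-net $\mathcal G$, in $\|\cdot\|_\infty$, of the ball of radius $R$, with $\ln|\mathcal G|\le C_r(4R)^r\le C\varepsilon^{-q}$. By Lemma 4.1, with confidence $7/8$ every $g\in\mathcal G$ satisfies

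$$m\,\mathbb E\big[\pi\,\mathbf 1\{yg(x)\le\tfrac14\}\big]\le2\sum_i\xi_i\mathbf 1\{y_ig(x_i)\le\tfrac14\}+2\ln(8|\mathcal G|).$$

If $\|g-h\|_\infty\le1/4$, then $\mathbf 1\{yh(x)\le0\}\le\mathbf 1\{yg(x)\le1/4\}\le2\ell(h,z)$. Hence $\mathcal E_\pi(\operatorname{sgn}h)\le C(W\varepsilon+\varepsilon^{-q})$, and (A.2) finishes the proof. ∎

**Proof of Proposition 4.3.** At each step we condition on the blocks already used, so that the next block is a fresh i.i.d. sample.

*Counts.* Lemma 4.1 with $u=\Lambda$ gives $a_y(Q)\le\hat a_y\le4a_y(Q)+4\Lambda/m$. Consequently,

$$U_ya_y(Q)\le M,\qquad\frac1{U_y}\le\frac{8a_y(Q)}M+\frac{10\Lambda}m.\tag{A.4}$$

In a final cell, the misclassified label has the smaller count in the last block. By the same lemma, its mass is at most $2(\min_yn_y+\Lambda)/m\le4\mu(Q)+4\Lambda/m$. This is (ii).

*Base models.* Fix $Q$ and $W$. By (A.4), an unstopped scan accepts at most $2M$ examples on average. The stopping rule therefore changes its output with probability at most $1/8$. Since $\Lambda\ge1/s$, the grid contains a value of $\lambda$ allowed in Proposition 4.2. Each of the $\Lambda$ independent scans thus yields a model with $\mathcal E_{\pi_W}\le CW\varepsilon_W$ with probability at least $5/8$. They all fail with probability at most $2^{-\Lambda}$.

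Apply both inequalities of Lemma 4.1, with $u=\Lambda$, to the $\Lambda^3$ candidates on the checking block. Then $\mathcal E_{\pi_W}(g_W)$ is at most $4\Lambda$ plus four times the least value among the candidates. Since $W\varepsilon_W\ge1$,

$$\mathcal E_{\pi_W}(g_W)\le\Gamma_0W\varepsilon_W,\qquad\Gamma_0=C\Lambda.\tag{A.5}$$

Over the whole algorithm we have excluded at most $11T\Lambda^{T+3}\le Tn$ events, each of probability at most $2^{-\Lambda}\le\eta/(8Tn)$. All these estimates therefore hold with confidence $1-\eta/8$.

*Children.* We claim that every child $Q'$ has an index $W$ and a label $y$ with

$$\mu(Q')\le2\Gamma_0\varepsilon_W,\qquad U_ya_y(Q')\le\Gamma_0W\varepsilon_W.\tag{A.6}$$

There are three cases.

- If $Q'=Q_U$, take $W=U$ and $y=-y^*$. The classifier $g_U$ errs on all of $Q'\times\{y\}$. Thus (A.5) gives $a_y(Q')\le\Gamma_0\varepsilon_W$, which implies both inequalities.
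- If $Q'=Q_\infty$, take $W=U_{y^*}$ and $y=y^*$. The same argument applies to $g_W$.
- If $Q'=Q_W$ with $W>U$, take $y=-y^*$. The classifier $g_W$ errs on $Q'\times\{-y^*\}$, which gives the second inequality. The classifier $g_{W/2}$ errs on $Q'\times\{y^*\}$, so $\mu(Q')\le\Gamma_0\varepsilon_{W/2}\le2\Gamma_0\varepsilon_W$.

If $\mu(Q')>2\Gamma_0L^*$, then (A.6) forces $\varepsilon_W=W^{-\sigma}$. Because $\sigma(1+q)=1$, the powers of $W$ cancel:

$$U_ya_y(Q')\mu(Q')^q\le(2\Gamma_0)^{1+q}W^{1-\sigma-\sigma q}=(2\Gamma_0)^{1+q}.$$

Now (4.3) follows from (A.4), $M\ge N/(32\Lambda^{T+1})$ and $m\ge n/(16T\tau\Lambda^2)$, with a suitable $\Gamma\ge2\Gamma_0$. ∎

## Appendix B. Proofs of theorems

**Proof of Theorem 4.1.** If $\Lambda<1/s$, then $n\le2^{1/s}$, and both bounds hold with a large $C$. So assume $\Lambda\ge1/s$.

Given the earlier retained examples, each retained example has a distribution within $2^{1-\Lambda}$ of $\rho$ in total variation. By successive coupling, their joint distribution is within $n2^{1-\Lambda}\le\eta/4$ of the product distribution. It suffices to prove the theorem for i.i.d. blocks with confidence $1-\eta/2$.

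*Proof of (4.4).* Work on the event of Proposition 4.3. We may assume $N'=N/\Gamma>1$, since otherwise (4.4) is trivial. Let $\mathcal X=Q^0\supset Q^1\supset\dots\supset Q^T$ be a branch of the tree with

$$\mu(Q^T)>\max\{\Gamma L^*,(\Gamma\tau/n)^\sigma\}.$$

The same inequality holds for every $Q^t$, so (4.3) applies at every step. Its left side is at least $\mu(Q^t)^{1/\sigma}>\Gamma\tau/n$. Hence, for each $t\ge1$, some label $y_t$ satisfies

$$a_{y_t}(Q^t)\,\mu(Q^t)^q\le a_{y_t}(Q^{t-1})/N'.$$

This says that $A_t^y=-\log_{N'}a_y(Q^t)$ is an admissible path. Therefore $\mu(Q^T)\le(N')^{-\gamma_T}$.

Every final cell thus has $\mu(Q)\le(\Gamma/N)^{\gamma_T}+(\Gamma\tau/n)^\sigma+\Gamma L^*$. There are at most $\Lambda^T$ such cells, and $\Lambda/m\le C\Lambda^3(\tau/n)^\sigma$. Proposition 4.3(ii) now gives (4.4).

*Proof of (4.5).* We use the stability argument of [21]. At the root, the index $W=U$ has the constant acceptance probability $U/m$, and $U\ge\min\{m,M\}/2$. Let $h$ be the solution for an unstopped scan. Let $h^{(i)}$ be the solution when $(z_i,\xi_i)$ is replaced by an independent copy. Estimate (A.3), which holds for every $\lambda>0$, gives $\|h-h^{(i)}\|_K\le1/(\lambda U)$. Hence

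$$\mathbb E\,\mathcal R(h)=\frac1U\sum_i\mathbb E\,\xi_i\ell(h^{(i)},z_i)\le\frac1U\sum_i\mathbb E\,\xi_i\ell(h,z_i)+\frac1{\lambda U}\le2L^*+\mathcal D(\lambda)+\frac1{\lambda U}.$$

Choose a grid value within a factor of two of $U^{-1/(1+s)}$. By (2.1), Markov's inequality and the bound on stopping, each scan yields a model with excess error at most $CU^{-s/(1+s)}$ with probability at least $1/2$. Some scan does so with confidence $1-2^{-\Lambda}$.

The classifier $g_U$ minimizes the unweighted checking error among $\Lambda^3$ candidates. It is constant on every final cell, and $f_{\mathbf z}$ minimizes the error on the last block among at most $2^{\Lambda^T}$ labelings of these cells. Two applications of Hoeffding's inequality give

$$L(f_{\mathbf z})-L^*\le CU^{-s/(1+s)}+2\sqrt{\Lambda/m}+2\sqrt{\Lambda^T/m}.$$

The additional failure probability is at most $(2\Lambda^3+3)2^{-\Lambda}\le\eta/8$. Since $s/(1+s)\le1/2$, this proves (4.5). ∎

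**Proof of Theorem 4.2(i).** We turn an optimal path into a distribution on which each stage can uncover only one more level of points.

*Step 1. A normal form for the path.* Take an optimal path with labels $y_1,\dots,y_T$. Replace each $A_t^y$ by the value of $A^y$ just before the first step after $t$ with label $y$, or by $A_T^y$ if there is no such step. This preserves $v_T$. It does not decrease any $v_t$ or any left side of (4.1). We may thus assume that step $t$ changes only the coordinate $y_t$.

Consider all admissible interleavings of the two sequences of increments, and choose one that maximizes $\sum_{t\ge1}v_t$. Then

$$v_{t+1}=v_t\quad\text{whenever }1\le t<T\text{ and }y_{t+1}\ne y_t.\tag{B.1}$$

Indeed, if $v_{t+1}>v_t$, then $v_{t+1}$ is attained by the coordinate $y_{t+1}$. After exchanging the two steps, both end with maximum $v_{t+1}$. The path remains admissible and the sum increases, a contradiction. Finally, we may lower $A_0^{y_1}$ to zero.

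*Step 2. The distribution.* Introduce levels $u=-1,0,\dots,T$ with labels $y_u$, where $y_0=y_1$ and $y_{-1}=-y_1$. Give them the weights

$$w_{-1}=N^{-A_0^{y_{-1}}},\qquad w_u=N^{-A_u^{y_u}}\quad(u\ge0).$$

Their sum $Z$ lies in $[1,T+2]$. For $t\ge0$, the last level up to $t$ with label $y$ has weight $N^{-A_t^y}$. Later levels with this label have no larger weight.

For $u\ge0$, let $u^\circ$ be the last level before $u$ with label $-y_u$. We will use the following fact:

$$\text{for }0\le t\le u,\text{ the first term below }t\text{ in }u,u^\circ,u^{\circ\circ},\dots\text{ is }t^\circ.\tag{B.2}$$

To see this, note that $j^\circ<t\le j$ forces the levels $t,\dots,j$ to have the same label, so $j^\circ=t^\circ$.

Put $k_{-1}=k_0=1$. For $u\ge1$, let $k_u$ be the least power of two with $k_u\ge2T^3N^{qv_u}$. Divide $[0,1)$ into $k_u$ equal intervals, called the nodes of level $u$. These partitions are nested. Give each node of each level its own vector of an orthonormal basis, and write $e_u(\omega)$ for the vector of the level-$u$ node containing $\omega$. Define

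$$\theta_u=\frac{k_u^{1/2-1/r}}{\sqrt{T+2}},\qquad x_{-1}(\omega)=\theta_{-1}e_{-1}(\omega),\qquad x_u(\omega)=x_{u^\circ}(\omega)+\theta_ue_u(\omega).$$

To draw from $\rho$, choose $u$ with probability $w_u/Z$, choose $\omega$ uniformly, and return $(x_u(\omega),y_u)$. All inputs have norm at most one. Different nodes give different inputs, so $L^*=0$.

*Step 3. The capacity condition.* Let $r<2$. For a vector in the unit ball, round each coordinate of level $u$ toward zero to a multiple of $\epsilon/((T+2)\theta_u)$. This changes the linear function by at most $\epsilon$ on $\mathcal X$.

The resulting integers $p_i$ at level $u$ satisfy $\sum|p_i|\le\sum p_i^2\le k_ua^2$, where $a=\sqrt{T+2}\,k_u^{-1/r}/\epsilon$. Counting positive and negative parts separately, the logarithm of the number of such integer vectors is at most

$$2\ln\binom{k_u+\lfloor k_ua^2\rfloor}{k_u}\le2k_u\big[\ln(1+a^2)+a^2\ln(1+a^{-2})\big]\le Ck_ua^r\le C\epsilon^{-r}.$$

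Here we used $\ln(1+x)\le x^\alpha/\alpha$ with $\alpha=r/2$ and $\alpha=1-r/2$. Summing over the levels verifies Definition 4.2, with a constant depending only on $T$ and $r$.

*Step 4. The approximation condition.* The inputs form a triangular system. A linear function supported on the coordinates of levels at most $t$ can therefore take any prescribed value $\pm1$ on each of these levels. Its squared norm is at most

$$\sum_{u\le t}\frac{4k_u}{\theta_u^2}=4(T+2)\sum_{u\le t}k_u^{2/r}.$$

This is at most $CN^{v_t(1-s)/s}$ for $t\ge1$, and at most $C$ for $t=0$.

For $t=T$, prescribe the true labels, which gives zero hinge risk. For $t<T$, choose $y$ with $A_{t+1}^y=v_{t+1}$. Prescribe $-y$ on level $(t+1)^\circ$ and the true labels on the other levels up to $t$. By (B.2), the function equals $-y$ on all levels above $t$. Every misclassified level then has weight at most $N^{-v_{t+1}}$, so the hinge risk is at most $2(T+1)N^{-v_{t+1}}$.

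Given $\lambda\le1$, let $t$ be the largest index in $\{1,\dots,T\}$ with $N^{-v_t}\ge\lambda^s$, or let $t=0$ if there is none. The function above has risk at most $C\lambda^s$ and squared norm at most $C\lambda^{s-1}$. For $\lambda>1$ we have $\mathcal D(\lambda)\le1$. Thus Definition 4.1 holds, with a constant depending only on $T,s,r$.

*Step 5. Few nodes are found early.* Call a basis vector *exposed* once it occurs in a selected input. Vectors that are unexposed after stage $t$ are orthogonal to $V_t$.

Fix $1\le t\le u\le T$, and condition on the information available for the selection at stage $t$. For fixed random numbers, this specifies the previously selected examples, and the label and projection $\Pi_{t-1}x_i$ of every other example. These data determine all earlier projections and selections, so the conditioning event is a product event. Each unselected example therefore has the distribution $\rho$ conditioned on its own label and projection.

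Let $H$ be the set of $\omega$ for which $e_{t-1}(\omega),\dots,e_u(\omega)$ are all unexposed before stage $t$. Let $J$ be the set of levels whose inputs contain a vector of level $u$. If $\omega\in H$ and $j\in J$, then $e_j(\omega)$ is also unexposed, because every input containing it contains $e_u(\omega)$. By (B.2),

$$\Pi_{t-1}x_j(\omega)=\Pi_{t-1}x_{t-1}(\omega)=\Pi_{t-1}x_{(t-1)^\circ}(\omega)\qquad(\omega\in H,\ j\in J).$$

The levels $t-1$ and $(t-1)^\circ$ have opposite labels. The one with label $y$ has weight $N^{-A_{t-1}^y}\ge N^{-A_{u-1}^y}$. Thus, given a label $y$ and any projection, the probability that an example has $\omega\in H$ and level in $J$ is at most

$$p_y=N^{A_{u-1}^y}\sum_{j\in J,\ y_j=y}w_j.$$

For $y=y_u$, (4.1) gives $p_y\le TN^{A_{u-1}^y-A_u^y}\le TN^{qv_u-1}$. For $y=-y_u$, the sum is empty unless $u=j^\circ$ for some $j$. In that case $u<T$ and $y_{u+1}=y$, so (4.1) and (B.1) give

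$$p_y\le TN^{A_u^y-A_{u+1}^y}\le TN^{qv_{u+1}-1}=TN^{qv_u-1}.$$

Stage $t$ selects at most $N$ examples, and each contains at most one vector of level $u$. On average, it therefore exposes at most $TN^{qv_u}$ level-$u$ nodes contained in $H$.

Call a node of level $u\ge1$ *early* if its vector is exposed by the end of stage $u$. Call it *first early* if, in addition, no node of levels $1,\dots,u-1$ containing it is early. A first early node lies in $H$ at the stage $t\le u$ when it is exposed. The expected total length of the first early nodes of level $u$ is thus at most $T^2N^{qv_u}/k_u\le1/(2T)$.

Every exposed node of level $T$ lies in a first early node. Let $E$ be the union of the level-$T$ nodes that remain unexposed at the end. Then $\mathbb E|E|\ge1/2$, and hence $\mathrm P\{|E|\ge1/4\}\ge1/3$.

*Step 6. The error.* For $\omega\in E$, the inputs $x_T(\omega)$ and $x_{T^\circ}(\omega)$ have the same projection onto $V_T$ and opposite labels. One of them is misclassified, so

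$$L(f)\ge\frac{\min\{w_T,w_{T^\circ}\}}Z\,|E|=\frac{N^{-\gamma_T}}Z\,|E|.$$

Thus $L(f)\ge N^{-\gamma_T}/(4T+8)$ with probability at least $1/3$.

Every $(T,N)$-scheme can be simulated by a $(1,n)$-scheme that selects all examples. The construction for $(1,n)$ therefore gives the lower bound $n^{-\sigma}/12$. We use the first distribution if $N^{-\gamma_T}\ge n^{-\sigma}$, and the second otherwise. ∎

**Proof of Theorem 4.2(ii).** Put $\epsilon=\frac12(\nu/N)^\sigma$ and $k=\lceil2T(N/\nu)^{1-\sigma}\rceil$. Give the input $x_0=e_0/\sqrt2$ mass $1-\epsilon$, and let its label be $+1$ with probability $\nu$. For $1\le i\le k$, give

$$x_i=(e_0+k^{1/2-1/r}e_i)/\sqrt2$$

mass $\epsilon/k$ and label $+1$. Then $L^*\le\nu$, and the capacity condition follows as in Step 3. The constant $-1$ and the Bayes classifier are both linear on these inputs. Comparing with them gives

$$\mathcal D(\lambda)\le\min\{1,\ 2\epsilon+2\lambda,\ C\lambda\epsilon^{-(1-s)/s}\}\le C\lambda^s.$$

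At every stage, an input $x_i$ with unexposed $e_i$ has the same projection as $x_0$. As in Step 5, a selected example exposes a new $e_i$, $i\ge1$, with conditional probability at most $\epsilon/((1-\epsilon)\nu)\le2\epsilon/\nu$. The expected number of such exposures is at most $2TN\epsilon/\nu\le k/2$. With probability at least $1/3$, at least $k/4$ of these vectors remain unexposed.

On this event, if $f(x_0)=-1$, then $f$ errs on the corresponding inputs, and its excess risk is at least $\epsilon/4$. If $f(x_0)=+1$, its excess risk is at least $(1-\epsilon)(1-2\nu)\ge1/4$. In both cases, $L(f)-L^*\ge\frac18(\nu/N)^\sigma$. ∎
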